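# Breakpoint Lower Bounds for Minimizing a Single Criterion over the Tricriteria Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric algorithm of Ishii and Kuno minimizes one of three linear criteria over the efficient set by passing through the $N$ breakpoints of the problem formed by the other two. We study how far this cost can be reduced on an arbitrary class of polytopes closed under Cartesian powers. When the optimum is unique between breakpoints, one linear program with $N+1$ inequalities gives the minimum for every third criterion. We prove unconditionally that $N+1$ cannot be replaced by $L^a(N+1)^\theta$ with $\theta<1$, where $L$ is the input length, unless $N$ is polynomially bounded on the class. For general algorithms we obtain three results, each under a nonuniform complexity hypothesis. Quasi-polynomial time is attainable exactly when $N$ is quasi-polynomially bounded. If the edge directions have polynomially bounded entries, polynomial time is attainable exactly when $N$ is polynomially bounded. If the class is also closed under joins, the exponent one of $N$ in the running time is optimal unless $N$ is polynomially bounded.

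**Key words:** Multiple objective linear programming, efficient set, nadir value, parametric simplex algorithm, extended formulation, lower bound.

## 1. Introduction

The worst value of a criterion over the efficient set, called its nadir value, tells a decision maker how much can be lost in that criterion by an efficient choice. Computing it is a special case of Philip's problem of optimizing over the efficient set [19]. With two criteria the payoff table gives the answer, but with three it can be wrong [13]. For the tricriteria case, Ishii and Kuno [14] showed that it suffices to search the boundary of the weight simplex by parametric pivoting. The work along one edge of the simplex is governed by the number $N$ of breakpoints of a parametric linear program.

The number $N$ can be exponential [17], and it can be superpolynomial even for shortest paths [3, 11]. This shows only that the search can be slow. In the bicriteria case, for instance, two lexicographic linear programs find the nadir values however large $N$ is. NP-hardness is known for optimization over an efficient set with many criteria [20], and for several problems driven by a single parameter [6, 16, 24]. The idea of letting one parameter run through all solutions of a combinatorial problem is used in [6, 24]. These reductions, however, design their own polytopes. They leave open the possibility that some structured class of polytopes has many breakpoints and still allows a method to skip them.

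In this paper, we will start from *any* polytope with many breakpoints. Keeping its constraints, we take a Cartesian power and choose only the three criteria. For a class of polytopes closed under such powers, this gives the following results, where $L$ denotes the input length.

- Linear programming formulations of size $L^a(N+1)^\theta$ with $\theta<1$ exist only if $N$ is polynomially bounded (Theorem 4.3 and Corollary 4.4). No complexity assumption is needed, and size $N+1$ is attainable whenever the optimum is unique between breakpoints.
- The problem is solvable in quasi-polynomial time if and only if $N$ is quasi-polynomially bounded, assuming that 3-SAT is hard (Theorem 5.1).
- If the edge directions have polynomially bounded entries, the problem is solvable in polynomial time if and only if $N$ is polynomially bounded, assuming a form of $\mathrm{FPT}\ne\mathrm{W}[1]$ (Theorem 5.3).
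- If the class is also closed under joins, time $L^a(N+1)^\theta$ with $\theta<1$ is possible only if $N$ is polynomially bounded, assuming that exhaustive search is essentially optimal for CNF-SAT (Theorem 5.4).

The three hypotheses are nonuniform and are stated in Section 5. Our results are in the spirit of those of Grohe [12] and Marx [15] on treewidth, which show that a known algorithm cannot be beaten by much on any class of inputs. We know of no earlier result of this kind for efficient sets or breakpoints.

In Section 2, we will relate the problem to the edge directions of the polytope. Section 3 contains the construction on which all the bounds rest. Sections 4 and 5 treat formulations and algorithms, respectively. In Section 6, we will give examples and list the cases left open.

## 2. Structure of the Problem

Let $X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ be nonempty and bounded. Let $X_E$ be the efficient set for maximizing the criteria $c^1x,c^2x,c^3x$ over $X$. Our problem is

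$$\mathrm P\quad\left|\begin{array}{ll}\text{minimize}&c^3x\\ \text{subject to}&x\in X_E,\end{array}\right.$$

and $z^*$ denotes its optimal value. The data are integers, and $L\ge\max\{n,2\}$ denotes the encoding length of the data under discussion. Logarithms are to base two, and $[\,\cdot\,]$ is 1 or 0 according as the enclosed condition holds or not.

A *class* is a set of systems $(A,b)$. It is *closed under powers* if, along with $X$, it contains the block diagonal system of $X^m$ for every $m$. We do not need the nondegeneracy assumption of [14], but powers preserve it.

### 2.1. Breakpoints and the profile

Put $d=c^2-c^1$ and

$$V(\mu)=\max\{(c^1+\mu d)x\mid x\in X\}.$$

The points of $(0,1)$ where this convex function changes slope are the *breakpoints* of the pair $(c^1,c^2)$. Let $N$ be their number. They divide $(0,1)$ into $N+1$ open *pieces*. On each piece the optimal face is constant, and $dx$ equals the slope of $V$ for every $x$ in that face. We say that $N$ is *polynomially bounded* on a class if $N\le L^{O(1)}$ for all its members and all pairs.

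We define the *profile* of $c^3$ by

$$f(\mu)=\max\{c^3x\mid x\in X,\ (c^1+\mu d)x=V(\mu)\}.$$

It is constant on each piece. The following is the linear case of an observation of Ehrgott and Tenfelde-Podehl [8].

**Lemma 2.1.** *The value $z^*$ is the minimum of $f$ over the pieces.*

*Proof:* A point attaining $f(\mu)$ with $0<\mu<1$ is efficient. Hence $z^*\le f(\mu)$.

Conversely, let $x\in X_E$. Choose $x'$ efficient for $(c^1,c^2)$ with $c^ix'\ge c^ix$ for $i=1,2$. Then $x'$ attains $V(\mu)$ for some $\mu\in(0,1)$. Let $x^-$ and $x^+$ attain $f$ on the pieces immediately to the left and right of $\mu$; these pieces may coincide. Both points attain $V(\mu)$, and $dx^-\le dx'\le dx^+$. Some convex combination $x''$ of them therefore agrees with $x'$ in the first two criteria. Since $x''$ does not dominate $x$, we have $c^3x\ge c^3x''\ge\min\{c^3x^-,c^3x^+\}$. ■

The first stage of the algorithm in [14] visits every piece, so this stage alone suffices for the third criterion. The pieces can also be listed by solving $O(N+1)$ linear programs [1, 9]. Thus

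$$\text{P can be solved in time }(N+1)L^{O(1)}.\tag{2.1}$$

### 2.2. Regular pairs and active directions

Let $E$ contain one primitive integer vector for each direction of an edge of $X$. Let $W$ be the largest absolute value of an entry of these vectors. By Cramer's rule, $\log W\le L^{O(1)}$.

We call a pair *regular* if $de\ne0$ for all $e\in E$ and the numbers

$$\mu(e)=-c^1e/de,\qquad e\in E,$$

differ from each other and from 0 and 1.

**Lemma 2.2.** *For any pair with $N$ breakpoints, there is a regular pair on $X$ of length $L^{O(1)}$ with at least $N$ breakpoints.*

*Proof:* Let $M=2W^2+1$, $u_i=M^i$ and $u'_i=M^{(n+1)i}$ for $i=1,\dots,n$. Consider $\hat c^1=Kc^1+u$ and $\hat c^2=Kc^2+u'$. Regularity requires that

$$\hat c^1e,\quad \hat c^2e,\quad(\hat c^2-\hat c^1)e,\quad(\hat c^1e)(\hat c^2e')-(\hat c^1e')(\hat c^2e)$$

be nonzero for distinct $e,e'\in E$. Each is an integer polynomial in $K$. Its constant term is a combination of distinct powers of $M$ whose coefficients are not all zero and are smaller than $M$ in absolute value. The constant term is therefore nonzero, and no integer $K$ exceeding its absolute value is a root.

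On the closed middle third of an original piece, every nonoptimal vertex misses the optimum by at least $2^{-L^{O(1)}}$. Indeed, the gap is linear in $\mu$ and is a positive rational of polynomial length at both ends. For a sufficiently large $K$ of polynomial length, every vertex optimal for the new pair at such a $\mu$ is thus optimal for the old pair. Different old pieces have disjoint optimal faces. Hence the new pair has at least $N+1$ pieces. ■

Fix a regular pair, and orient each $e\in E$ so that $de>0$. Then

$$(c^1+\mu d)e=(\mu-\mu(e))\,de.$$

If $\mu$ is none of the $\mu(e)$, there is a unique optimal vertex $v(\mu)$. Each breakpoint equals $\mu(e)$ for exactly one $e$. We call these $N$ directions *active*, and associate with each the vector

$$y(e)=([e_1=0],\dots,[e_n=0])\in\{0,1\}^n.$$

**Lemma 2.3.** *The $N$ vectors $y(e)$ are distinct.*

*Proof:* Let $x$ be in the relative interior of an edge with direction $e$. Then $x_i>0$ whenever $e_i\neq0$. If $e'\in E$ has the same support as $e$, then $x\pm\tau e'\in X$ for small $\tau>0$. Both points lie on the edge, since it is a face. Hence $e'=e$. ■

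## 3. Testing the Active Directions with the Third Criterion

A *test* is a function

$$G(e)=\sum_{j=1}^r w_j\,[H_je=0],\tag{3.1}$$

where the $w_j$ are integers and the $H_j$ are integer matrices with $n$ columns. A constant term corresponds to $H_j=0$. Every monomial in $y(e)$ has the form $[He=0]$, so every integer polynomial in $y(e)$ is a test.

We will make problem P evaluate a given test at all active directions. The idea is to give slightly different criteria to the factors of $X^m$. Near a breakpoint the factors then pivot in an order that depends on $e$, and the third criterion records this order.

Let $\Gamma=\|d\|_1W$, so that $1\le de\le\Gamma$, and let $\rho=1/(3\Gamma^2)$. Any two of the numbers $0$, $1$ and $\mu(e)$ are at least $3\rho$ apart. For $\mu(e)\in(0,1)$, put

$$\delta(e)=d\,v(\mu(e)+\rho)-d\,v(\mu(e)-\rho).$$

This is the jump in the slope of $V$. It is positive if $e$ is active and zero otherwise.

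Call a pair *simple* if the optimal point is unique on every piece.

**Theorem 3.1.** *Let a regular pair on $X$ with $N$ breakpoints and matrices $H_1,\dots,H_r$ be given, and put $m=2r+4$. There are a number $\eta>0$ and a simple pair on $X^m$ with at most $mN$ breakpoints with the following property. For all integers $w_1,\dots,w_r$, some third criterion has a profile $f$ such that*

*(i) $f(\mu)=\delta(e)G(e)$ if $e$ is active and $\mu(e)<\mu<\mu(e)+\eta$;*

*(ii) $f(\mu)\ge0$ for all other $\mu\in(0,1)$, with finitely many exceptions.*

*In particular, $z^*<0$ if and only if $G(e)<0$ for some active $e$. Given $W$, the three criteria can be computed in polynomial time.*

*Proof:* We first replace each $H_j$ by a single row. Choose an integer $J$ exceeding $W$ times the 1-norm of every row of $H_j$, and let $g^j$ be the sum over $i$ of $J^i$ times the $i$th row. For $e\in E$, we have $g^je=0$ if and only if $H_je=0$. Put

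$$R=2+\Gamma W\max_j\|g^j\|_1,\qquad\eta=\rho/(2R),\qquad B=\sum_j|w_j|.$$

We label the factors of $X^m$ by the triples

$$(g^j,0,w_j),\quad(g^j,1,-w_j)\qquad(j=1,\dots,r),$$
$$(0,-R,B),\quad(0,0,-B),\quad(0,1,B),\quad(0,R,-B).$$

The factor labeled $(g,\alpha,w)$ receives the criteria

$$c^1+\eta(\Gamma g-\alpha d),\qquad c^2+\eta(\Gamma g-\alpha d),\qquad wd.$$

The first two do not depend on the $w_j$, and become integral when multiplied by $1/\eta$. The multipliers $w$ in the third add up to zero.

At parameter $\mu$, the composite objective of this factor takes on a direction $e$ the value

$$de\cdot\bigl(\mu-\mu(e)+\eta(t-\alpha)\bigr),\qquad t=\Gamma\,ge/de.\tag{3.2}$$

We have $|t|\le R-2$, and so $|\eta(t-\alpha)|<\rho$. Moreover, either $t=0$ or $|t|\ge1$. We discard the finitely many $\mu$ at which some value (3.2) vanishes. For the remaining $\mu$, each factor has a unique optimal vertex, so the pair is simple. That vertex is determined by the signs of (3.2), because a vertex is optimal exactly when no edge leaving it improves the objective.

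Suppose that $|\mu-\mu(e)|\ge\rho$ for all $e$. Then every factor is at $v(\mu)$, and $f(\mu)=0$.

Otherwise, $|\mu-\mu(e)|<\rho$ for exactly one $e$, and $\mu(e)\in(0,1)$. Write $\mu=\mu(e)+\eta s$. For every other direction, the sign of (3.2) is the sign that the unperturbed objective has at both $\mu(e)-\rho$ and $\mu(e)+\rho$. Hence the factor is at $v(\mu(e)+\rho)$ if $s+t>\alpha$, and at $v(\mu(e)-\rho)$ if $s+t<\alpha$. Each factor thus moves once per active direction, which gives at most $mN$ breakpoints.

Adding the third criteria, and writing $t_j=\Gamma g^je/de$, we obtain

$$f(\mu)=\delta(e)\Bigl(\sum_j w_j[0<s+t_j<1]+B[-R<s<0]+B[1<s<R]\Bigr).$$

No value with $0<s<1$ was discarded. For such $s$, the $j$th indicator equals $[t_j=0]$, which proves (i). For the other $s$ with $|s|<R$, the term $B$ makes the sum nonnegative. For $|s|>R$, all indicators vanish. This proves (ii). The assertion about $z^*$ follows from Lemma 2.1. ■

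At $\mu=0$ and $\mu=1$, all factors are at the same vertex, so the payoff table estimate of $z^*$ is zero. Deciding whether $z^*<0$ is therefore the same as deciding whether the payoff table is wrong.

## 4. Lower Bound for Linear Programming Formulations

Fix a polytope and a simple pair. A *formulation of size* $\xi$ consists of a linear map $\pi$ and a polyhedron $Q$, described by $\xi$ inequalities and any number of equations, such that

$$z^*=\min\{c^3\pi(u)\mid u\in Q\}\quad\text{for every }c^3.$$

Both $Q$ and $\pi$ may depend on the polytope and the pair in any way. By Lemma 2.1, the condition says that $\pi(Q)$ is the convex hull of the $N+1$ optimal vertices of the pieces. The parametric search lists these vertices, and so gives a formulation of size $N+1$.

We will show that this is nearly the best possible. We use the rectangle covering method of Yannakakis [25], with squares of affine functions as in [10]. The new difficulty is that we know nothing about the set of vectors $y(e)$ except its cardinality.

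### 4.1. A covering bound for arbitrary sets of 0–1 vectors

Let $Z\subseteq\{0,1\}^n$ and $a\in\mathbb Z^n$. We say that $a$ *exposes* $y\in Z$ if no $y'\in Z$ satisfies $ay'=ay+1$.

**Lemma 4.1.** *Let $K=2M+1\ge3$, and draw $a$ uniformly from $\{-M,\dots,M\}^n$. If $|Z|\ge K^2$, the expected number of exposed points is at most $2|Z|\sqrt{n/K}$.*

*Proof:* Let $p(t)$ be the number of $y\in Z$ with $ay=t$. The number of exposed points is at most $\sum_{|t|\le nM}|p(t)-p(t+1)|$, a sum of at most $nK$ terms. Also,

$$\sum_{t\in\mathbb Z}(p(t)-p(t+1))^2=2\sum_{y,y'\in Z}\bigl([a(y'-y)=0]-[a(y'-y)=1]\bigr).$$

Each term with $y=y'$ equals one. If $y$ and $y'$ differ in $j\ge1$ coordinates, then $a(y'-y)$ is distributed as a sum of $j$ independent uniform variables on $\{-M,\dots,M\}$. For $j=1$, the term has expectation zero. For $j=2$, the probability of the value $t$ is $\max\{K-|t|,0\}/K^2$, which changes by at most $K^{-2}$ between consecutive integers. Further convolution preserves this bound.

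The right-hand side therefore has expectation at most $2|Z|+2|Z|^2/K^2\le4|Z|^2/K^2$. The Cauchy–Schwarz inequality now bounds the expected number of exposed points by $\sqrt{nK\cdot4|Z|^2/K^2}$. ■

For a positive integer $D$, let $\mathcal G_D$ be the set of polynomials

$$G(y)=\prod_{i=1}^D(a^iy-t_i)^2,\qquad a^i\in\mathbb Z^n,\ t_i\in\mathbb Z.$$

Given $F\subseteq\{0,1\}^n$, a *positive rectangle* is a set $\mathcal G'\times Z\subseteq\mathcal G_D\times F$ on which $G(y)>0$ throughout.

**Lemma 4.2.** *Let $|F|=N\ge1$. At least $N^{1-4/D}/(36n^2)$ positive rectangles are needed to cover all $(G,y)\in\mathcal G_D\times F$ with $G(y)>0$.*

*Proof:* Let $K$ be the least odd integer with $K\ge4nN^{2/D}$. Then $K\le6nN^{2/D}$. Draw $y$ uniformly from $F$, draw $a^1,\dots,a^D$ independently as in Lemma 4.1, and put $t_i=a^iy+1$. The resulting polynomial satisfies $G(y)=1$.

If $(G,y)$ lies in a positive rectangle $\mathcal G'\times Z$, then $y\in Z$ and every $a^i$ exposes $y$ in $Z$. Let $p_y$ be the probability that one random vector exposes $y$ in $Z$, and let

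$$Z'=\{y\in Z\mid p_y>2\sqrt{n/K}\}.$$

A point of $Z'$ that is exposed in $Z$ is also exposed in $Z'$. Lemma 4.1, applied to $Z'$, therefore forces $|Z'|\le K^2-1$. The rectangle has probability at most

$$\frac1N\sum_{y\in Z}p_y^D\le\frac{K^2-1+N(4n/K)^{D/2}}N\le\frac{K^2}N.$$

A cover has total probability at least one, so it has at least $N/K^2$ members. ■

### 4.2. Size of formulations

**Theorem 4.3.** *Let a regular pair on $X$ have $N\ge1$ breakpoints, and let $D\ge1$ be an integer. For some $m\le2(n+1)^{2D}+4$, there is a simple pair on $X^m$, of length $L^{O(D)}$ and with at most $mN$ breakpoints, every formulation of which has size at least*

$$\frac{N^{1-4/D}}{36n^2}-1.$$

*Proof:* Apply Theorem 3.1 to the matrices representing the multilinear monomials of degree at most $2D$ in $y(e)$. This gives one pair on $X^m$, and a third criterion $c_G$ for each $G\in\mathcal G_D$.

Let $(Q,\pi)$ be a formulation of size $\xi$. Since $G\ge0$, the profile of $c_G$ is nonnegative on all pieces. Hence $c_G\pi(u)\ge0$ on $Q$, and

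$$Q_G=\{u\in Q\mid c_G\pi(u)=0\}$$

is a face of $Q$, possibly empty. For each active $e$, take the optimal vertex of a piece that meets $(\mu(e),\mu(e)+\eta)$, and choose a preimage $u_e\in Q$ of it. Then $c_G\pi(u_e)=\delta(e)G(y(e))$. Thus $G(y(e))>0$ exactly when $u_e\notin Q_G$.

With each inequality of $Q$, associate the rectangle

$$\{G\mid\text{it is tight on all of }Q_G\}\times\{y(e)\mid\text{it is slack at }u_e\}.$$

Add one more rectangle, consisting of all $G$ with $Q_G=\emptyset$ and all $y(e)$. These $\xi+1$ rectangles are positive. They cover all positive entries, because a point of $Q$ outside a nonempty face is slack in some inequality that is tight on that face. Lemmas 2.3 and 4.2 complete the proof. ■

**Corollary 4.4.** *Let a class be closed under powers. Suppose that, for constants $a$ and $0\le\theta<1$, every simple pair on every member has a formulation of size at most $L^a(N+1)^\theta$. Then $N$ is polynomially bounded on the class.*

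*Proof:* By Lemma 2.2, it suffices to consider regular pairs. Fix $D$ with $1-4/D>\theta$. Theorem 4.3 gives $N^{1-4/D}\le L^{O(1)}N^\theta$. ■

## 5. Lower Bounds for Algorithms

An arbitrary class need not come with a method for finding its pairs with many breakpoints. We therefore supply such a pair as advice. A *nonuniform* algorithm may read a string that depends only on the number of variables of its input formula, or on the number of vertices of its input graph. The length of this string counts toward the running time.

Each of the following hypotheses asserts a worst-case lower bound for every nonuniform algorithm, at all sufficiently large sizes.

**(H1)** For some $\beta>0$, 3-SAT with $k$ variables needs time $2^{k^\beta}$.

**(H2)** For every $\gamma$ there is a $k$ such that detecting a $k$-clique in a graph with $q$ vertices needs time $q^\gamma$.

**(H3)** For every $\gamma$ and every $\theta<1$, CNF-SAT with $k$ variables needs time exceeding $2^{\theta k}s^\gamma$ on some formula, where $s$ is its number of clauses.

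These are nonuniform, almost-everywhere versions of three standard assumptions: a weak form of the satisfiability hypothesis [23], $\mathrm{FPT}\ne\mathrm W[1]$ [7], and the CNF-SAT hypothesis of [4]. We need the bounds at all large sizes because a class may have large $N$ only at sparse lengths.

We avoid the exponential time hypothesis and its strong form for bounded clause width, whose refutations were announced in 2026. See [2], where the hypothesis of [4], which has no width restriction, is reported as still open.

In view of (2.1) and Lemma 2.2, the proofs below need treat only lower bounds and regular pairs.

### 5.1. Arbitrary edge directions

We use the Sauer–Shelah lemma [21, 22]: if $F\subseteq\{0,1\}^n$ has more than $\sum_{i<k}\binom ni$ elements, its projection onto some $k$ coordinates is all of $\{0,1\}^k$. This lemma was used for nonuniform reductions in another setting in [18].

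**Theorem 5.1.** *Let a class be closed under powers.*

*(i) Suppose that, for some $\epsilon>0$ and all large $L$, the class has an instance of length at most $L$ with $N\ge2^{L^\epsilon}$. Then P on the class is NP-hard under polynomial-time reductions with polynomial advice.*

*(ii) Under (H1), P is solvable on the class in time $2^{(\log L)^{O(1)}}$ if and only if $N\le2^{(\log L)^{O(1)}}$ on the class.*

*Proof:* Take a regular pair with $N\ge2$, and let $k=\lceil\log N/\log(n+1)\rceil$. Then $\sum_{i<k}\binom ni\le(n+1)^{k-1}<N$. By Lemma 2.3, some $k$ coordinates of $y(e)$ take all possible values as $e$ ranges over the active directions. The advice consists of the system, the pair, $W$ and these coordinates.

Identify the variables of a 3-CNF formula with these coordinates. The number of violated clauses minus one is a cubic polynomial in $y(e)$, and hence a test. It is negative at some active direction exactly when the formula is satisfiable. Since $k\le n\le L$, Theorem 3.1 produces an equivalent instance of P in time $L^{O(1)}$.

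In case (i), we can reach any required $k$ with $L$ polynomial in $k$, which proves the claim. For (ii), use for each attainable $k$ a shortest instance as advice. A quasi-polynomial algorithm for P then solves 3-SAT with $k$ variables in time $2^{(\log L)^{O(1)}}$. By (H1), $k\le(\log L)^{O(1)}$. Finally, $N\le(n+1)^k$. ■

### 5.2. Small edge directions

The preceding proof loses a factor $\log n$ in the exponent. We remove this loss with the hash functions of Dietzfelbinger [5]. Let $q\ge2$ be a power of two, and let $M$ be the least power of two with $M\ge2W$. A *decoder* is a map

$$h(u)=(b_1(a^1u),\dots,b_k(a^ku)),\qquad b_i(\tau)=\Bigl\lfloor\frac{(\tau+a^i_0)\bmod qM}{M}\Bigr\rfloor,$$

where $a^i_0$ and the entries of $a^i$ belong to $\{0,\dots,qM-1\}$.

**Lemma 5.2.** *Let $U$ be a set of at least $q^k$ integer vectors with entries in $[-W,W]$. There are $1+k\log q$ decoders whose images $h(U)$ together cover $\{0,\dots,q-1\}^k$.*

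*Proof:* Draw all coefficients independently and uniformly. Let $u,u'\in U$ differ in coordinate $l$. The number $\gcd(u'_l-u_l,qM)$ is a power of two not exceeding $M$. Hence some integer $t$ satisfies $t(u'_l-u_l)\equiv M\pmod{qM}$.

Adding $t$ to $a^i_l$ and $-tu_l$ to $a^i_0$, modulo $qM$, permutes the choices of coefficients. It preserves $b_i(a^iu)$ and increases $b_i(a^iu')$ by one modulo $q$. The same holds with $u$ and $u'$ exchanged. Thus $h(u)$ and $h(u')$ are independent and uniform.

Fix a target vector, and let $S$ count its preimages in $U$. Then $\mathbb ES\ge1$ and $\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2$. Therefore $\Pr(S>0)\ge(\mathbb ES)^2/\mathbb ES^2\ge1/2$. With $1+k\log q$ independent decoders, the expected number of uncovered targets is at most $1/2$. ■

**Theorem 5.3.** *Let a class be closed under powers, and suppose that $W$ is bounded by a polynomial in the length of $(A,b)$. Under (H2), P is solvable on the class in polynomial time if and only if $N$ is polynomially bounded.*

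*Proof:* Take a regular pair with $N\ge2nWq^k$. Every active direction has a nonzero entry. Hence, for some $l$ and some integer $\kappa\ne0$, at least $q^k$ active directions satisfy $e_l=\kappa$. Apply Lemma 5.2 to these directions. All values $a^ie$ lie in the set $T$ of integers of absolute value at most $4nqW^2$.

Let a loopless graph on $\{0,\dots,q-1\}$ be given. For each decoder, form the test

$$G(e)=\binom k2-1+B[e_l=0]-\sum_{i<j}\ \sum_{(\tau,\tau')}[\kappa a^ie=\tau e_l,\ \kappa a^je=\tau'e_l].$$

The inner sum runs over all $(\tau,\tau')\in T^2$ for which $b_i(\tau)$ and $b_j(\tau')$ are adjacent. The weight $B$ exceeds the total number of terms in the double sum.

If $e_l=0$, then $G(e)\ge0$. If $e_l\ne0$, each inner sum is at most one. In that case $G(e)<0$ implies that the vertices $b_i(\kappa a^ie/e_l)$ are pairwise adjacent. Conversely, if $e_l=\kappa$ and $h(e)$ lists a clique, then $G(e)=-1$. Thus the graph has a $k$-clique exactly when $z^*<0$ for one of the $1+k\log q$ instances given by Theorem 3.1.

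Each test has $O(k^2n^2q^2W^4)$ terms. A polynomial algorithm for P therefore detects $k$-cliques, with advice, in time $(kqL)^{\gamma_0}$, where $\gamma_0$ does not depend on $k$.

Suppose that $N$ is not polynomially bounded, and fix any $k$. There are regular pairs of arbitrarily large length $L$ with $N\ge2nWL^k$. Let $q$ be the largest power of two not exceeding $L$. For infinitely many $q$, we then detect $k$-cliques in time less than $q^{2\gamma_0+1}$. This contradicts (H2). ■

### 5.3. Classes closed under joins

The $R$-fold *join* of a polytope $Y=\{x\mid A'x=b',\ x\ge0\}$ is

$$\Bigl\{(x^1,\dots,x^R,\lambda)\ge0\ \Bigm|\ A'x^i=\lambda_ib'\ \text{for all }i,\ \ \sum_i\lambda_i=1\Bigr\}.$$

Suppose that we have one pair on $Y$ and $R$ third criteria with profiles $f_1,\dots,f_R$. Give block $i$ the common pair and the $i$th third criterion, and give $\lambda$ zero coefficients.

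Since $Y$ is bounded, $x^i\in\lambda_iY$. The join therefore has the same function $V$ as $Y$, and its profile is $\max_if_i$. The same assignment of criteria on $Y^R$ multiplies $V$ by $R$ and has profile $\sum_if_i$. Neither operation changes the breakpoints. Both preserve (i) and (ii) of Theorem 3.1, with $G$ replaced by the maximum or the sum of the functions involved.

**Theorem 5.4.** *Let a class be closed under powers and joins, with no restriction on $W$. Assume (H3). If P is solvable on the class in time $L^a(N+1)^\theta$ for constants $a$ and $0\le\theta<1$, then $N$ is polynomially bounded.*

*Proof:* Take a regular pair with $N\ge2$, and let $k=\lfloor\log N\rfloor\le n$. Apply Lemma 5.2 to the vectors $y(e)$, with $q=2$ and with 1 in place of $W$. We obtain $k+1$ decoders whose images cover $\{0,1\}^k$. For each of them, $a^iy\in\{0,\dots,3n\}$.

Fix a decoder and a CNF formula with $k$ variables and $s$ clauses. We may assume that no clause mentions a variable twice. For a literal $\ell$ of the $i$th variable, put

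$$G_\ell(y)=\max\bigl(\{0\}\cup\{1-(a^iy-\tau)^2\mid0\le\tau\le3n,\ b_i(\tau)\text{ falsifies }\ell\}\bigr).$$

This equals one if $h(y)$ falsifies $\ell$, and zero otherwise. Hence

$$G(y)=-1+\sum_{\text{clauses }C}\max\Bigl\{0,\ 1-|C|+\sum_{\ell\in C}G_\ell(y)\Bigr\}$$

is negative exactly when $h(y)$ satisfies the formula.

The function $G$ is a sum of maxima of sums of maxima of quadratic polynomials. Pad sums with zeros and maxima with repetitions, so that these four levels have $s+1$, $2$, $k+1$ and $3n+2$ arguments throughout. Theorem 3.1 realizes all the quadratic polynomials on one polytope $X^m$, where $m=O(n^2)$, with one common pair. We then apply joins and powers level by level. The padding ensures that the operands at each level share their polytope and their pair.

The result is an instance in the class, of length $(Ls)^{O(1)}$ and with at most $mN$ breakpoints. It has $z^*<0$ exactly when some $h(y(e))$ satisfies the formula. Trying all decoders, we decide satisfiability with advice in time $(Ls)^\gamma2^{\theta k}$ for a constant $\gamma$.

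For each attainable $k$, use a shortest instance as advice. Fix $\theta'$ with $\theta<\theta'<1$. For large $k$, (H3) gives $2^{(\theta'-\theta)k}<L^\gamma$. Since $N<2^{k+1}$, the claim follows. ■

## 6. Examples and Open Cases

Totally unimodular systems have $W=1$ for every right-hand side. Disjoint unions show that minimum cost flow problems and bipartite assignment problems form classes closed under powers. Corollary 4.4 and Theorem 5.3 apply to them without any knowledge of the exact growth of $N$.

For path polytopes of acyclic networks, powers and joins are series and parallel compositions, up to row operations and redundant equations. With $\nu$ nodes, Gusfield's bound gives $N\le\nu^{O(\log\nu)}$. There are planar acyclic networks with $N\ge\nu^{\Omega(\log\nu)}$ and coefficients of $O(\log^3\nu)$ bits. Both facts can be found in [11]; an affine change of parameter puts all breakpoints in $(0,1)$.

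Series composition preserves planarity. By Lemma 2.2 and Theorem 4.3 with $D=8$, the worst-case size of a smallest formulation is therefore $\nu^{\Theta(\log\nu)}$, even for planar networks. Under (H2), P has no polynomial algorithm on these planar networks. Under (H3), the exponent of $N$ in (2.1) cannot be lowered on general acyclic networks.

Our results are worst-case statements, and they do not conflict with the good behavior on random problems reported in [14]. Two gaps remain for general algorithms. On classes closed only under powers, we have proved the polynomial dichotomy only for small edge directions, and we have not proved that the exponent one is optimal. Neither gap arises for formulations. We also do not know the corresponding characterization for four or more criteria, where the boundary of the weight simplex has dimension at least two.
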